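# ONE FRESH WORLD PER REPORT: EXACTLY UNBIASED ADAPTIVE REPORTING FROM A SHARED SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A report is *protected* if it is unbiased given everything the selector has seen. Without a parametric model, the standard way to protect $K$ adaptively chosen reports is to give each its own sample, which costs order $K/\eta^2$ observations at error $\eta$. We replace these samples by one shared sample and one fresh observation per report. For iid data and $[0,1]$-valued queries, our mechanism is exactly conditionally unbiased under every distribution and every adaptive selector. Suppose the covariance matrix of the queries always has largest eigenvalue at most $\lambda\in[1/4,K/4]$. Then, for any fixed $\alpha>0$, it reaches root mean squared error $\eta$ with
$$(1+\alpha)\lambda/\eta^2+O_\alpha\big(K\log^4(2K/\eta)\big)$$
observations. Every protected mechanism needs $\max\{K,\lambda/\eta^2\}$ on this class. In contrast, unbiased reports that are *independent* under every distribution need $K/(2\eta)$ observations, even to be accurate on independent fair bits. The results concern sample size; our exact correction is not computationally efficient.

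## 1 Motivation: A Report Can Corrupt the Next Report

Suppose each world consists of $K-1$ independent fair bits, with $K$ even and $n\ge K$ worlds available. A selector asks for the mean of each bit. It flips the bits that scored below $1/2$ and then asks for the mean of their majority vote. Every true answer is $1/2$.

Reusing the sample inflates the last report by order $\sqrt{K/n}$ (Blum & Hardt, 2015). Separate banks remove the bias but have standard error $\frac12\sqrt{K/n}$. We show that zero conditional bias and standard error $(1+o(1))/\sqrt{2n}$ are attainable together when $K\log^4n=o(n)$. The mechanism is told nothing about the distribution.

Our starting point is the joint selection and reporting task of Anonymous (2027). That work protects a winner's report by fresh worlds or, for Gaussian scores with known covariance, by reusing the selection worlds. It shows that misspecifying the covariance restores bias. It also proves that one Bernoulli observation cannot support both an informative selection and a protected report. This raises a general question: how much data does protection require when the law is unknown and each report may determine the next candidate?

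We answer it with the sharp leading constant, up to logarithmic factors in an additive term. We also show that the usual route to protection, splitting data into independent parts, cannot reach this limit beyond about $\sqrt n$ reports.

## 2 The Reporting Task and Its Observable Output

A mechanism holds iid worlds $X_1,\dots,X_n$ from an unknown law $P$ on a measurable space. In round $k\le K$, a selector chooses a query $q_k$ with values in $[0,1]$ and a tolerance $\eta_k\in(0,1]$. The mechanism returns a report $Y_k$ of $Pq_k=\mathbb E q_k(X)$.

The selector's choices are measurable functions of $\mathcal S_k$, which consists of the earlier reports and a seed independent of the data. No pool of queries is fixed in advance. Cost counts worlds, and the mechanism may evaluate each query on all of them.

A mechanism is **protected** if, for every $P$ and every selector, its reports are integrable and
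$$\mathbb E[Y_k-Pq_k\mid\mathcal S_k]=0,\qquad k=1,\dots,K.\tag{1}$$

Our accuracy benchmark is the **ideal interaction**, in which the same selector receives
$$Y_k=Pq_k+\eta_kZ_k\tag{2}$$
for independent standard normal variables $Z_k$.

## 3 Information Shared Between Reports

For a realized list of queries and tolerances, let $V$ be the covariance matrix of $(q_k(X))_{k\le K}$ on a new world. Define
$$\Lambda=\lambda_{\max}\Big(\Big[\frac{V_{jk}}{\eta_j\eta_k}\Big]_{j,k}\Big),\qquad \rho=\Big(\sum_k\eta_k^{-2}\Big)^{1/2}.\tag{3}$$
We call $\Lambda$ the *load*. Averaging over separate banks costs the trace of this matrix, while the load is only its largest eigenvalue.

The Gaussian case explains the definition. If the sample means of a fixed list were exactly $\mathcal N(Pq,V/n)$, adding noise with covariance $\operatorname{diag}(\eta_k^2)-V/n$ would produce Eq. (2). Such noise exists exactly when $\Lambda\le n$. In our task, $V$ is unknown, the list depends on the data, and Eq. (1) permits no approximation error.

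## 4 Fundamental Limits of Protected Reporting

**Theorem 1 (Two necessary costs).** *Consider a protected mechanism on a space admitting a nonconstant query.*

*(a) Necessarily $n\ge K$.*

*(b) If a fixed list has $\mathbb E(Y_k-Pq_k)^2\le\eta_k^2$ for all $k$ under some $P$, then $n\ge\Lambda$ under that $P$.*

Our main theorem attains the second bound to first order, even for adaptive lists.

**Theorem 2 (Achievable cost).** *For each $\alpha\in(0,1]$ there is a constant $c_\alpha$ with the following property. Let $n\ge K$, $\delta\in(0,1/2]$ and $L=\log(n/\delta)$. There is a protected mechanism, with parameters $(n,K,\alpha,\delta)$ only, that satisfies the following for every $P$ and selector. Let $\mathcal B$ be the event*
$$(1+\alpha)\Lambda+c_\alpha(KL+\rho L^2)\le n,\tag{4}$$
*and let $p$ be the probability of $\mathcal B^c$ in the ideal interaction. Then:*

*(a) The joint law of the seed and reports is within total variation $\delta+p$ of the ideal interaction.*

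*(b) For every $k$, $\ \mathbb E[\eta_k^{-2}(Y_k-Pq_k)^2\mathbf 1_{\mathcal B}]\le1+\delta$.*

Only accuracy depends on Eq. (4). Conditional unbiasedness is exact whether or not it holds.

Let $n^*(K,\eta,\lambda)$ be the least $n$ for which, on every sample space, some protected mechanism has mean squared error at most $\eta^2$ in every round whenever $\lambda_{\max}(V)\le\lambda$ along every transcript.

**Corollary 3 (Sample complexity).** *For $\alpha,\eta\in(0,1]$ and $1/4\le\lambda\le K/4$,*
$$\max\Big\{K,\frac{\lambda}{\eta^2}\Big\}\le n^*(K,\eta,\lambda)\le(1+\alpha)\frac{\lambda}{\eta^2}+O_\alpha\Big(K\log^4\frac{2K}{\eta}\Big).\tag{5}$$

Sample splitting and Gaussian fission obtain protection through independence. That stronger property has a higher price.

**Theorem 4 (Cost of independence).** *Suppose a randomized mechanism maps $n$ iid vectors in $\{0,1\}^K$ to estimates of the $K$ coordinate means that are unbiased and mutually independent under every law. Under the uniform law,*
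$$\sum_{k=1}^K\operatorname{Var}(Y_k)^{-1/2}\le2n.\tag{6}$$

On independent fair bits, such estimates can all have standard error $O(n^{-1/2})$ only if $K=O(\sqrt n)$. Protected reports attain $(1+o(1))/(2\sqrt n)$ whenever $K\log^4n=o(n)$.

Appendix A proves Theorems 1 and 4. Appendix E proves Theorem 2 and Corollary 3.

## 5 The Mechanism: Share the Sample, Then Correct It

### 5.1 Random Weights and Compensating Noise

Fix $\varepsilon\in(0,1/24]$, $n\ge2$ and $\ell\ge\max\{1,\log n\}$. Put
$$h=\varepsilon/320,\qquad T=16\ell/h^2,\qquad r=\varepsilon^2/(T\sqrt\ell).$$
A quantity is *negligible* if it is at most $n^ce^{-\ell/c}$, where $c$ depends only on $\varepsilon$.

Each world receives a weight $W$ and removes an amount $C$ of variance from the added noise.

**Lemma 5 (Multipliers).** *There is a probability law $\pi$ of pairs $(W,C)$ with $|W|\le C\le T$ and $\mathbb EC\le1+\varepsilon$, and a signed measure $\nu$ on $\mathbb R\times[0,T]$ with $\int(1+|w|)\,d|\nu|\le e^{-\ell}$, such that*
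$$\int e^{isw+cs^2/2}\,d(\pi+\nu)(w,c)=1+is\qquad(s\in\mathbb R).\tag{7}$$

The right side has no terms beyond first order. A Poisson sum of weighted worlds, with its compensating noise, therefore retains essentially only the mean of $P$.

**Algorithm 1: Shared-bank reporting**

*Require:* a rate $m$ and a bank of $n_0=\lceil(1+\varepsilon)m\rceil$ worlds.

1. Draw $N\sim\operatorname{Poisson}(m)$ and independent pairs $(W_i,C_i)\sim\pi$. Halt if $N>n_0$.
2. On receiving the $k$th real-valued query $f_k$, compute
$$u_i=\frac{(f_1(X_i),\dots,f_k(X_i))}{m},\qquad a=\sum_{i\le N}W_iu_i,\qquad M=\sum_{i\le N}C_iu_iu_i^\top.$$
3. Halt unless $M\preceq(1-\varepsilon)I$. Otherwise draw $A_k$ from the law of the last coordinate of $\mathcal N(a,I-M)$, given that the earlier coordinates equal $A_1,\dots,A_{k-1}$.
4. After halting, answer every query with zero.

We need a strong measure of bias. For a mechanism using $X_1,\dots,X_{n_0}$, let $X'$ be one more independent world. The mechanism's **defect**, under a given law and selector, is
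$$\beta=\sup_{k,\psi}\big|\mathbb E[\psi\cdot(f_k(X')-A_k)]\big|.\tag{8}$$
Here $\psi\in[-1,1]$ may depend on the seed, on $A_{<k}$, and symmetrically on $(X_1,\dots,X_{n_0},X')$.

**Proposition 6 (Adaptive shared-bank guarantee).** *Let $\max\{K,3\ell/\varepsilon^2\}\le m\le n$. Suppose that, along every transcript, $f=(f_1,\dots,f_K)$ satisfies*
$$\sup_x\|f(x)\|\le rm,\qquad P(ff^\top)\preceq(1-7\varepsilon)mI.\tag{9}$$
*Then Algorithm 1 has negligible defect. Its transcript, including the seed, is within negligible total variation of the interaction $A_k=Pf_k+Z_k$.*

Equation (9) concerns uncentered moments. Appendix E centers the queries using a short sequence of small banks.

### 5.2 One Fresh World Makes Protection Exact

**Proposition 7 (Exact correction).** *Suppose a mechanism uses $n_0$ worlds and answers $[0,1]$-valued queries from a fixed finite set. There is a protected mechanism using $n_0+K$ worlds that, under every law and selector, can be coupled to give the same $K$ answers except with probability at most the defect $\beta$. If the original answers lie in $[1-b,b]$ with $b\ge1$, the new answers are bounded in absolute value by $(2K+1)b$.*

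The correction opens one world per round. It averages the discrepancy between that world's score and the proposed answer over all orderings of the opened worlds. A rare large adjustment then cancels this average.

## 6 Consequence: Selection and Reporting Without Gaussian Scores

Let $d$ candidates have scores in $[0,1]$. A selector asks for each candidate's contrast with the pool average, chooses a winner by any rule, and asks for the winner's mean.

**Corollary 8 (Contrast witness for bounded scores).** *Fix $\alpha\in(0,1]$, $\omega,\sigma_e>0$ and $\sigma_c\ge0$. Suppose $dL^4/n$ is below a sufficiently small constant depending on these values. There is a procedure whose final report is conditionally unbiased under every law. If the score covariance is $\sigma_c^2\mathbf1\mathbf1^\top+\sigma_e^2I$, its transcript is also within total variation $\delta$ of one with independent Gaussian errors of variances*
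$$\eta_{\rm sel}^2=\frac{(1+\omega)\sigma_e^2}{n'},\qquad \eta_{\rm rep}^2=\frac{\sigma_c^2+\sigma_e^2\{1+(1-1/d)/\omega\}}{n'},\qquad n'=\frac n{1+2\alpha}.$$

*Proof.* Let $Q=I-\mathbf1\mathbf1^\top/d$. The contrasts have covariance $\sigma_e^2Q$, and their covariance with candidate $i$ is $\sigma_e^2Qe_i$. The contrast block of $n'\operatorname{diag}(\eta_k^2)-V$ is $\sigma_e^2\{(1+\omega)I-Q\}\succ0$. Since $\|Qe_i\|^2=1-1/d$, its Schur complement is zero. Thus $\Lambda\le n'$ for every winner. Rescaling the contrasts to $[0,1]$ preserves $\Lambda$ and gives $\rho^2=O(dn)$. Equation (4) holds, and Theorem 2 applies. □

Up to the factor $1+2\alpha$, this is the reporting variance that Anonymous (2027, Eq. (10)) obtains for Gaussian scores. Here a wrong covariance model can harm accuracy but cannot create bias.

## 7 Related Work

Fission and thinning give exact decompositions in specified families (García Rasines & Young, 2023; Leiner et al., 2025; Dharamshi et al., 2025; 2026). The nonparametric example of Dharamshi et al. (2025) is sample splitting. Score thinning weakens the model assumptions and gives asymptotic guarantees in fixed dimension (Perry et al., 2026). Rao–Blackwellizing a second-stage sample to obtain conditional unbiasedness is due to Cohen & Sackrowitz (1989). Proposition 7 iterates that idea while controlling its feedback on later queries.

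Adaptive data analysis answers arbitrary queries with $\widetilde O(\sqrt K/\eta^2)$ observations, without conditional unbiasedness (Dwork et al., 2015; Bassily et al., 2016). Refinements adapt to individual query variances (Feldman & Steinke, 2018). Theorem 1 rules out the square-root saving for protected reports in the worst case. Theorem 2 identifies the saving that remains. Our control of $M$ adapts the stability approach to concentration (Steinke & Ullman, 2017) to matrices.

Several other ingredients have precedents. Signed kernels are used for statistical reductions by Lou et al. (2024). Poisson products give unbiased estimates of exponentials, as in Chen et al. (2026). Subtracting estimated covariance from injected noise appears in stochastic-gradient sampling (Das et al., 2023). The polynomial view of unbiased estimation goes back to Halmos (1946), and Theorem 1(a) iterates Proposition 18 of Anonymous (2027). Our use of Bernstein's inequality follows the polynomial method for query lower bounds (Nayak & Wu, 1999).

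## 8 Conclusion

When the additive terms in Eq. (4) are of lower order, exact protection costs the largest eigenvalue of the standardized query covariance, in place of its trace. This holds for unknown laws and adaptively generated bounded queries. The logarithmic gap in Eq. (5) remains, and we do not prove that Eq. (6) is attainable. Our constants are large, and the correction sums over permutations. An efficient exact mechanism remains open.

## A Proofs of the Lower Bounds

**Proof of Theorem 1(a).** Repeat one indicator query under two-point laws with mean $t\in(0,1)$. The probability of any event $E\in\sigma(Y_1,\dots,Y_k)$ is a polynomial in $t$ of degree at most $n$. Let $d_k$ be the largest such degree, with $d_0=0$.

Protection gives $\mathbb E_t[Y_{k+1}\mathbf1_E]=t\Pr_t(E)$. Approximating $Y_{k+1}$ by simple functions shows that the left side is a pointwise limit of polynomials of degree at most $d_{k+1}$. It is therefore such a polynomial. Hence $d_{k+1}\ge d_k+1$, and $K\le d_K\le n$. □

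**Proof of Theorem 1(b).** Let $v$ be bounded, with $Pv=0$ and $Pv^2=1$. Put $S=\sum_iv(X_i)$. Unbiasedness under $(1+tv)P$, for small $|t|$, gives
$$\mathbb E\Big[Y_k\prod_i(1+tv(X_i))\Big]=Pq_k+tP(vq_k).$$
Thus $\mathbb E[S(Y_k-Pq_k)]=P(vq_k)$. The errors are orthogonal by Eq. (1), so Bessel's inequality yields
$$\sum_kP(vq_k)^2/\eta_k^2\le\mathbb ES^2=n.$$
The supremum of the left side over $v$ in the span of the centered queries is $\Lambda$. □

**Proof of Theorem 4.** Every output probability is a polynomial of degree at most $n$ on the simplex of laws on $\{0,1\}^K$. Let $d_k$ be the largest degree of $\Pr(Y_k\in E)$ over Borel sets $E$. Degrees add under multiplication, so independence gives $\sum_kd_k\le n$.

Fix $k$ with finite variance under the uniform law, and consider
$$P_\theta(x)=2^{-K}\{1+(2x_k-1)\sin\theta\}.$$
Let $Q_\theta$ be the law of $Y_k$. For a finite partition $(E_j)$, each $Q_\theta(E_j)$ is a nonnegative trigonometric polynomial of degree at most $d_k$. The Fejér–Riesz theorem writes it as $|F_j(\theta)|^2$, where $F_j$ has frequencies in $\{-d_k/2,-d_k/2+1,\dots,d_k/2\}$.

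The vector $F=(F_j)$ has norm one. Bernstein's inequality, applied to its projections, gives $\|F'\|\le d_k/2$. Taking the supremum over partitions,
$$\|\sqrt{dQ_\theta}-\sqrt{dQ_0}\|_2\le d_k|\theta|/2.$$
With $\zeta=Y_k-1/2$, unbiasedness and Cauchy–Schwarz imply
$$\frac{|\sin\theta|}{2}\le\frac{d_k|\theta|}{2}\Big(\sqrt{\mathbb E_\theta\zeta^2}+\sqrt{\mathbb E_0\zeta^2}\Big).$$
The moment $\mathbb E_\theta\zeta^2$ is a polynomial in $\sin\theta$. Letting $\theta\to0$ gives $\operatorname{Var}_0(Y_k)^{-1/2}\le2d_k$. Sum over $k$. □

## B Construction of the Multipliers

**Proof of Lemma 5.** Let $m_h$ be the density of $\mathcal N(h,1-h^2)$ relative to $\mathcal N(0,1)$. For the probabilists' Hermite polynomials, Mehler's formula and Cramér's inequality state that
$$m_h(z)=\sum_{j\ge0}\frac{h^j\mathrm{He}_j(1)\mathrm{He}_j(z)}{j!},\qquad|\mathrm{He}_j(z)|\le1.09\sqrt{j!}\,e^{z^2/4}.$$
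Since $\mathrm{He}_2(1)=0$, we get $|m_h(z)-1-hz|\le2h^3e^{z^2/4}$. Put $\kappa=40h^3$ and define $g$ by
$$1+hz=(1-\kappa)m_h(z)+\kappa g(z).$$
Then $g$ has standard Gaussian mean one, and $|g(z)-1|\le e^{z^2/4}/10$.

*Positivity.* Let $B$ be standard Brownian motion, and let $\mathsf Q$ be Wiener measure weighted by the signed density $g(B_1)$. Put $\tau=\inf\{t\ge1:|B_t|\le t\}$, which is almost surely finite. We claim that $(B_\tau,\tau)$ has a nonnegative law under $\mathsf Q$.

On $\{\tau=1\}$ we have $g(B_1)>0$. From $B_1=1+x$ with $x>0$, the time $s=\tau-1$ has the inverse Gaussian density
$$x(2\pi s^3)^{-1/2}e^{-(x-s)^2/(2s)}.$$
Multiply by the normal density at $1+x$. Given $s$ and a hit on the upper line, $x$ then has density proportional to $xe^{-x^2(1+1/s)/2}$. It is stochastically smaller than a standard Rayleigh variable. Since
$$\int_0^\infty xe^{-x^2/2+(1+x)^2/4}\,dx\le e^{1/2}(2+2\sqrt\pi)<10,$$
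the conditional mean of $g(B_1)$ is positive. The same argument applies to the lower line, proving the claim.

*Tails.* Weighting by $e^{B_1^2/4}$ gives total mass $\sqrt2$ and changes the variance of $B_t$ to $t+1$. Hence, for $t\ge1$,
$$|\mathsf Q|(\tau>t)\le1.1\sqrt2\,\Pr\{|\mathcal N(0,t+1)|>t\}\le2e^{-t/4}.\tag{B.1}$$
In particular, $\mathbb E_{\mathsf Q}\tau\le8$.

*The identity.* Let $t_0=16\ell$ and $\sigma=\tau\wedge t_0$. Define
$$\tilde\pi=(1-\kappa)\delta_{(1,1)}+\kappa\operatorname{Law}_{\mathsf Q}(B_\sigma/h,\sigma/h^2).$$
Optional stopping between times $1$ and $\sigma$ gives
$$\kappa\,\mathbb E_{\mathsf Q}e^{isB_\sigma+\sigma s^2/2}=1+ihs-(1-\kappa)e^{ihs+h^2s^2/2}.$$
Replacing $s$ by $s/h$ proves Eq. (7) for $\tilde\pi$.

Obtain $\pi$ by moving the part of $\tilde\pi$ from $\{\tau>t_0\}$ to $(0,0)$, and set $\nu=\tilde\pi-\pi$. By the positivity claim, $\pi$ is a probability law. It satisfies $|W|\le C\le T$ and $\mathbb EC\le1+8\kappa/h^2=1+\varepsilon$. Finally, Cauchy–Schwarz under the weighted law in Eq. (B.1) gives
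$$\int(1+|w|)\,d|\nu|\le2\kappa\big(2+\sqrt{t_0+1}/h\big)e^{-t_0/8}\le e^{-\ell}.\qquad\square$$

Write $\gamma(a,\Sigma)$ for the Gaussian density at $y$, and $D_u$ for its derivative in the mean along $u$. If $\Sigma\succ Tuu^\top$, then pointwise in $y$,
$$\int\gamma(a+wu,\Sigma-cuu^\top)\,d\tilde\pi=(1+D_u)\gamma(a,\Sigma),\tag{B.2}$$
$$\int(w-cD_u)\gamma(a+wu,\Sigma-cuu^\top)\,d\tilde\pi=\gamma(a,\Sigma).\tag{B.3}$$
After Fourier transformation, these are Eq. (7) and its derivative in $s$.

## C The Shared Bank Under Adaptive Queries

We prove Proposition 6. Condition on the seed, so that $f_j$ is determined by the earlier answers $y_{<j}$. Since $\Pr(N\ge n_0)\le e^{-\varepsilon^2m/3}\le e^{-\ell}$, Sections C.2 and C.3 may use an unlimited bank.

### C.1 Adaptive Gaussian densities

Suppose $a_j$, $u_j$ and $(\Sigma_{ij})_{i\le j}$ depend only on $y_{<j}$, with $\|u\|\le r$. Draw the coordinates from their successive Gaussian conditionals, stopping if a leading block violates $\Sigma\succeq\varepsilon I/2$. On survival, the joint density is $\gamma(a(y),\Sigma(y))$. Therefore
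$$\int\gamma(a(y),\Sigma(y))\,\mathbf1\{\Sigma(y)\succeq\varepsilon I/2\}\,dy\le1.\tag{C.1}$$

Let $G$ be the lower Cholesky factor of $\Sigma$. The innovations $Z=G^{-1}(y-a)$ are independent standard normals, and $G^{-1}u$ is predictable. Thus the score
$$z=D_u\gamma/\gamma=u^\top\Sigma^{-1}(y-a)$$
is the final value of a martingale with conditionally Gaussian increments. Its total conditional variance is $s=u^\top\Sigma^{-1}u\le2r^2/\varepsilon$. Restricted to survival,
$$\mathbb Ez^2\le1,\qquad\Pr\{|z|>2r\sqrt{\ell/\varepsilon}\}\le2e^{-\ell}.\tag{C.2}$$

For $|w|\le c\le T$, the determinant lemma and $(\Sigma+cuu^\top)^{-1}\preceq\Sigma^{-1}$ give
$$\log\frac{\gamma(a,\Sigma)}{\gamma(a-wu,\Sigma+cuu^\top)}\le\frac{cs}2+wz+\frac{w^2s}2\le T|z|+T^2s.\tag{C.3}$$
Outside the event in Eq. (C.2), this is at most $2\varepsilon^{3/2}+2\varepsilon^3\le\varepsilon$.

In Algorithm 1, the rows of $G$ have norm at most one and $Tr\le\varepsilon^2$. Consequently,
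$$|A_k|\le\varepsilon^2n_0+\|Z\|.\tag{C.4}$$

Let $\Pi$ be the Poisson collection of marked worlds $(X_i,W_i,C_i)$. Write $M_j(\Pi)$ and $\gamma_j(\Pi)$ for the matrix and Gaussian density after $j$ queries, suppressing $y$. Put
$$\chi_j=\mathbf1\{M_j\preceq(1-\varepsilon)I\},\qquad\chi_j^*=\mathbf1\{M_j\preceq(1-2\varepsilon)I\}.$$
Set $\gamma_0=\chi_0=1$, and interpret a product containing a vanishing indicator as zero. Both indicators decrease when a point is added. Below, $\xi=(X,W,C)$ is an independent extra point and $u=f(X)/m$, truncated to the relevant coordinates.

### C.2 The bank is rarely overloaded

We show that the probability of $\chi_k^*=0$ for some $k$ is negligible. Because the queries depend on the data, ordinary matrix concentration does not apply.

Fix $k$, set $\theta=\ell/\varepsilon$, and define
$$R(\Pi)=\frac{e^{\theta M_k}}{\operatorname{tr}e^{\theta M_k}+e^{\theta(1-2\varepsilon)}},\qquad\langle\Psi\rangle=\int\mathbb E[\gamma_{k-1}\chi_{k-1}\Psi]\,dy_{<k}.$$

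For symmetric $M$ and $c\ge0$,
$$u^\top e^{\theta(M+cuu^\top)}u\le e^{\theta c\|u\|^2}u^\top e^{\theta M}u.\tag{C.5}$$
To see this, put $H(s)=u^\top e^{sM}u$. The $j$th term of the Dyson series integrates $c^j\prod_{i=0}^jH(s_i)$ over $\sum_i s_i=\theta$, a simplex of volume $\theta^j/j!$. Hölder's inequality gives $H(s)\le H(0)^{1-s/\theta}H(\theta)^{s/\theta}$. The product is thus at most $\|u\|^{2j}H(\theta)$, and summing proves Eq. (C.5).

The denominator of $R$ increases when a point is added, and $\theta Tr^2\le\varepsilon$. Hence $u^\top R(\Pi+\xi)u\le e^\varepsilon u^\top R(\Pi)u$.

Now use the Mecke identity $\mathbb E\sum_{\xi\in\Pi}F(\xi,\Pi)=m\mathbb EF(\xi,\Pi+\xi)$, followed by Eqs. (C.3) and (9):
$$\begin{aligned}
\langle\operatorname{tr}M_kR\rangle
&\le e^\varepsilon m\int\mathbb E\big[(\gamma_{k-1}\chi_{k-1})(\Pi+\xi)\,Cu^\top R(\Pi)u\big]\,dy_{<k}\\
&\le e^{2\varepsilon}m\,(\mathbb EC)\,\big\langle\operatorname{tr}\{R\,P(uu^\top)\}\big\rangle+2e^\varepsilon mTr^2e^{-\ell}\\
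&\le(1-4\varepsilon)\langle\operatorname{tr}R\rangle+me^{-\ell}.
\end{aligned}\tag{C.6}$$

Let $\lambda_*$ be the largest eigenvalue of $M_k$. A distribution on $k$ points has entropy at most $\log k$, so
$$\frac{\operatorname{tr}M_ke^{\theta M_k}}{\operatorname{tr}e^{\theta M_k}}\ge\lambda_*-\frac{\log k}\theta\ge\lambda_*-\varepsilon.$$
It follows that
$$\operatorname{tr}M_kR-(1-4\varepsilon)\operatorname{tr}R\ge(\lambda_*-1+3\varepsilon)\operatorname{tr}R.$$
If $\lambda_*>1-2\varepsilon$, then $\operatorname{tr}R\ge1/2$ and the right side is at least $\varepsilon/2$. If $\lambda_*<1-3\varepsilon$, it is at least $-Ke^{-\ell}$. Otherwise it is nonnegative. Equation (C.6) therefore yields
$$\langle1-\chi_k^*\rangle\le2(m+K)e^{-\ell}/\varepsilon.$$
At the first $k$ with $\chi_k^*=0$, we have $\chi_{k-1}=1$. Summing over $k$ proves the claim.

### C.3 The transcript is nearly Gaussian

Fix $y\in\mathbb R^K$, and hence the queries. Let $\Pi_t$ have rate $tm$, and define
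$$p_t(y)=\mathbb E\big[\chi_K(\Pi_t)\,\gamma\big(a(\Pi_t)+(1-t)Pf,\ I-M_K(\Pi_t)\big)\big].$$
Then $p_0$ is the ideal density, and $p_1$ is the actual density on the event of no halt.

Abbreviate the Gaussian parameters by $(a_t,\Sigma_t)$. On $\chi_K=1$, the density and its mean derivatives are bounded, so we may differentiate in $t$. The Poisson generator, the identity $Pf=m\mathbb Eu$, and monotonicity of $\chi_K$ give
$$\begin{aligned}
\partial_tp_t
&\le m\,\mathbb E\Big[\chi_K(\Pi_t)\Big\{\int\gamma(a_t+wu,\Sigma_t-cuu^\top)\,d\pi-(1+D_u)\gamma(a_t,\Sigma_t)\Big\}\Big]\\
&\le m\,\mathbb E\Big[\chi_K(\Pi_t)\int\gamma(a_t+wu,\Sigma_t-cuu^\top)\,d|\nu|\Big].
\end{aligned}$$
The second line uses Eq. (B.2). Since $Tr^2\le\varepsilon/2$, Eq. (C.1) applies for each fixed $(\Pi_t,X,w,c)$. Integrating over $y$ and $t$ gives
$$\int(p_1-p_0)_+\,dy\le me^{-\ell}.$$
Adding the halting probability from Section C.2 proves the total variation bound.

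### C.4 The defect is negligible

Fix $k$ and a test function $\psi$ from Eq. (8), and write $X'=X_{n_0+1}$. Here let $\Pi^j$ denote the first $j$ marked worlds. Gaussian regression shows that the conditional mean of $A_k$, multiplied by $\gamma_{k-1}(\Pi^N)$, is
$$\frac1m\sum_{i\le N}f_k(X_i)(W_i-C_iD_{u_i})\gamma_{k-1}(\Pi^N).$$
The summands remain exchangeable after multiplication by $\psi\chi_k^*$. The Poisson identity $\mathbb E[NF(N)]=m\mathbb EF(N+1)$ therefore gives
$$\mathbb E[\psi A_k\chi_k^*;N\le n_0]
=\int\mathbb E\big[\psi f_k(X)\,\chi_k^*(\Pi^{N+1})(W-CD_u)\gamma_{k-1}(\Pi^{N+1});N<n_0\big]\,dy_{<k},\tag{C.7}$$
where $(X,W,C)$ is the marked world with index $N+1$. We make two replacements.

First, replace $\chi_k^*(\Pi^{N+1})$ by $\chi_k^*(\Pi^N)$. Where they differ, the run with $\Pi^{N+1}$ has $\chi_k=1$ and $\chi_k^*=0$. The integrand there is at most $m(1+|z|)\gamma_{k-1}(\Pi^{N+1})$ in absolute value. Undoing the shift of $N$ costs a factor at most $n_0/m\le2$. By Cauchy–Schwarz, Eq. (C.2) and Section C.2, the change is negligible.

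Second, integrate $(W,C)$ against $\tilde\pi$ in place of $\pi$. By Eqs. (C.1) and (C.2), the change is at most
$$rm\int(|w|+T)\,d|\nu|\le me^{-\ell}.$$

Equation (B.3) now turns the right side of Eq. (C.7) into
$$\mathbb E[\psi f_k(X_{N+1})\chi_k^*(\Pi^N);N<n_0].$$
Swapping $X_{N+1}$ and $X'$ changes neither $\psi$ nor the run, so we may replace $X_{N+1}$ by $X'$. Finally, remove $\chi_k^*$ and the restrictions on $N$ from both sides. By Eq. (C.4) and Cauchy–Schwarz, this change is also negligible. Proposition 6 follows. □

## D Exact Correction

**Proof of Proposition 7.** Choose $b\ge1$ so that the original answers lie in $[1-b,b]$. Run the original mechanism on the queries received and return $Y_k=A_k+J_k$. We construct $J_k$ inductively from the first $n_0+k$ worlds.

Fix the realized queries and previous answers $y$. For data $x=(x_1,\dots,x_{n_0+k})$, define
$$F_y(x)=\Pr(Y_{<k}=y\mid x),\qquad H_y(x)=\mathbb E\big[(q_k(x_{n_0+k})-A_k)\mathbf1\{Y_{<k}=y\}\mid x\big].$$
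These are computed by supplying the fixed realized queries to the mechanism constructed so far. They involve neither $P$ nor the selector's strategy. Given the seed, they also apply to the adaptive run, because the history $y$ determines those queries.

Let a bar denote averaging over permutations of $x$. Set
$$\Delta_k=\overline H_y/\overline F_y,$$
with $0/0=0$. Then $|\Delta_k|\le b$. Take $J_k=2bK\operatorname{sign}(\Delta_k)$ with probability $|\Delta_k|/(2bK)$, and zero otherwise. The bound on the answers is immediate.

*Protection.* Condition on the seed. Since $\Delta_k$ is symmetric and the data are iid,
$$\mathbb E[J_k;Y_{<k}=y]=\mathbb E[\Delta_kF_y]=\mathbb E[\Delta_k\overline F_y]=\mathbb E\overline H_y=\mathbb EH_y.$$
The earlier answers do not use $X_{n_0+k}$. Hence
$$\mathbb EH_y=Pq_k\Pr(Y_{<k}=y)-\mathbb E[A_k;Y_{<k}=y],$$
which proves Eq. (1).

*Coupling.* Give the corrected and uncorrected runs the same data, seed and internal randomness. Let $e_k$ be the probability of a nonzero correction by round $k$. With $\psi=\operatorname{sign}\overline H_y$ evaluated at the realized history, symmetry gives
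$$\mathbb E|\Delta_k|=\mathbb E[\psi\cdot(q_k(X_{n_0+k})-A_k)].$$
Evaluating the right side in the uncorrected run changes it by at most $2be_{k-1}$. In that run it is at most $\beta$, after averaging out the unused worlds $X_{n_0+1},\dots,X_{n_0+k-1}$. Thus
$$e_k\le(1+1/K)e_{k-1}+\beta/(2bK).$$
Iteration gives $e_K\le(e-1)\beta/(2b)\le\beta$. □

## E Centering and Proof of the Main Theorem

**Proof of Theorem 2.** Put $\varepsilon=\alpha/24$. Let $\ell$ be a sufficiently large multiple of $L$, depending only on $\alpha$, and then choose $c_\alpha$ sufficiently large. If $n<c_\alpha(KL+L^2)$, Eq. (4) never holds because $\rho\ge1$. Answering each query from its own world then suffices, so assume otherwise.

*Reduction to admissible selectors.* Pad each prefix of the query list with pairs $(q,\eta)=(0,1)$. The padded values of $\Lambda$ and $\rho$ are nondecreasing in the prefix length. If the empty prefix violates Eq. (4), the accuracy claims are trivial.

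Otherwise, modify the selector to switch permanently to padding just before its first violation. In the ideal interaction it switches with probability $p$, and without a switch nothing changes. It therefore suffices to prove both accuracy claims when Eq. (4) holds along every transcript. In that case $\Lambda\le(1-12\varepsilon)n$ and $\rho\le n$.

*The banks.* Let $J=\lceil\log n\rceil+1$. Run Algorithm 1 on $J$ small banks of rate $m_0=\varepsilon n/(2J)$ and on one main bank of rate $m=(1-4\varepsilon)n$. Since $1/r=O_\alpha(\ell^{3/2})$ and $J=O(\ell)$, the choice of $c_\alpha$ ensures
$$m_0\ge3\ell/\varepsilon^2,\qquad 2(2K+3\ell)/m_0\le\varepsilon/3,\qquad\rho^2\le2r^2m_0n\le r^2m^2.\tag{E.1}$$
These disjoint banks use at most $(1-\varepsilon)n\le n-K$ worlds.

Write $\tilde q_k=q_k/\eta_k$, and define
$$E_0=n^2,\qquad E_j=\frac\varepsilon3(n+E_{j-1}),\qquad s_j^2=\frac{2(n+E_{j-1})}{m_0}.$$
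Then $E_J\le\varepsilon n/2+(\varepsilon/3)^Jn^2\le\varepsilon n$.

In round $k$, start from $\hat\mu_k^0=0$. For $j=1,\dots,J$, send $(\tilde q_k-\hat\mu_k^{j-1})/s_j$ to bank $j$. Add $s_j$ times its answer to $\hat\mu_k^{j-1}$ and clip to $[0,1/\eta_k]$, obtaining $\hat\mu_k^j$. Finally, send $f_k=\tilde q_k-\hat\mu_k^J$ to the main bank. From its answer $A_k$, form
$$\widetilde A_k=\eta_k(\hat\mu_k^J+A_k).$$

*Accuracy of the centers.* For any one bank, the selector and all other banks together form a selector with an independent seed. The range condition in Eq. (9) always holds, by Eq. (E.1) and $s_j^2\ge2n/m_0$.

Let $\mathcal E_j$ be the event $\|\hat\mu^j-P\tilde q\|^2>E_j$. The event $\mathcal E_0$ is empty. Outside $\mathcal E_{j-1}$, the queries of bank $j$ have second-moment matrix at most
$$(\Lambda+E_{j-1})s_j^{-2}I\preceq(m_0/2)I,$$
so Eq. (9) holds. For the analysis, replace that bank's queries by zero from the first violation of Eq. (9). This changes the run only on $\mathcal E_{j-1}$.

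Apply Proposition 6 to the modified run. Clipping cannot increase the centering error. Also, $\Pr\{\|Z\|^2>2K+3\ell\}\le e^{-\ell}$ and $s_j^2(2K+3\ell)\le E_j$. Therefore $\Pr(\mathcal E_j)\le\Pr(\mathcal E_{j-1})+\delta_0$, for a negligible $\delta_0$ independent of $j$. Hence $\Pr(\mathcal E_J)$ is negligible.

Outside $\mathcal E_J$, the main bank satisfies Eq. (9), because
$$\Lambda+E_J\le(1-11\varepsilon)n\le(1-7\varepsilon)m.$$
The same modification and Proposition 6 show that the answers $\widetilde A_k$ are within negligible total variation of Eq. (2). Their defect is also negligible. Indeed,
$$q_k(X')-\widetilde A_k=\eta_k\{f_k(X')-A_k\},$$
and a test function symmetric in all worlds is symmetric in the main bank and $X'$. Equation (C.4) and Cauchy–Schwarz control the contribution of $\mathcal E_J$.

*Exactness.* Clip $\widetilde A_k$ to $[-n,n]$ and round it to the nearest point of $e^{-\ell}\mathbb Z$. The preceding bounds still apply, since these operations can be regarded as part of the selector. By Eq. (C.4), they change an answer by a negligible expected amount, so the defect remains negligible.

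Apply Proposition 7. Then add to each answer independent uniform noise on $[-e^{-\ell}/2,e^{-\ell}/2]$, treating this noise as part of the seed when applying the propositions. The new noise in round $k$ has mean zero given $\mathcal S_k$. The resulting mechanism is therefore protected under every law and selector, including those that violate Eq. (4).

For admissible selectors, a correction occurs with negligible probability. In the ideal interaction, clipping has negligible probability. Rounding followed by uniform noise changes each conditional Gaussian law by at most $e^{-\ell}/\eta_k\le ne^{-\ell}$ in total variation. Thus the final transcript is within negligible total variation of Eq. (2).

The standardized errors are bounded by $O(n^3)$, so their second moments exceed one by at most a negligible amount. The choice of $\ell$ makes both errors at most $\delta$. □

**Proof of Corollary 3.** For the lower bound, apply Theorem 1 to $K$ repetitions of a Bernoulli query with variance $\lambda/K$.

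For the upper bound, apply Theorem 2 with slack $\alpha/8$, $\delta=\alpha/8$ and tolerance $\eta/\sqrt{1+\delta}$. Then $\Lambda\le(1+\delta)\lambda/\eta^2$ and $\rho\le\sqrt{2K}/\eta$. Since $\lambda\ge1/4$,
$$c_{\alpha/8}\,\rho L^2\le\frac{\alpha\lambda}{4\eta^2}+O_\alpha(KL^4).$$
At the sample size in Eq. (5), $L=O_\alpha(\log(2K/\eta))$. Equation (4) therefore holds along every transcript when the constant in Eq. (5) is large enough. □
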